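\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathcal{E}}

\begin{document}

\title{On the number of variables in semidefinite representations of continuous location problems with $\ell_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanco, Puerto and El Haj Ben Ali represent the convex ordered median problem with $n$ demand points in $\R^d$ and the $\ell_\tau$ norm, $\tau=r/s>1$ in lowest terms, as a semidefinite program with $O(nd\log r)$ auxiliary variables. We study how far this number can be reduced in an exact representation of the objective function over a box. If no three demand points are collinear, no two share a coordinate, and at least $d+3$ lambda weights are positive, we prove that $2d\lceil\log_2r\rceil+11d+6$ variables suffice for every $n$. For $1<\tau<2$ this is optimal in the worst case up to an absolute constant: some of these instances need $\lceil d/2\rceil(\lceil\log_2r\rceil-1)$ variables, with matrices of any order. In the same range of $\tau$ we show that, for Fermat--Weber instances in general position, this reduction forces matrices of order exponential in $n$, and that among representations of polynomial order the original count is optimal up to a logarithmic factor.
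\end{abstract}

\section{Introduction}

The Fermat--Weber problem asks for a point minimizing a weighted sum of distances to $n$ given demand points. It is the basic model of continuous location, and for a long time it was solved by variants of the iteration of Weiszfeld \cite{Weiszfeld}. The ordered median problem \cite{NP} extends it by sorting the weighted distances and multiplying them by a second vector of weights $\lambda$. When $\lambda$ is nonnegative and nonincreasing the problem is convex, and it includes the center, cent-dian and $k$-centrum problems.

Blanco, Puerto and El Haj Ben Ali \cite{BPE} gave one semidefinite representation for this whole convex family, in any dimension $d$ and for any $\ell_\tau$ norm with rational $\tau=r/s$. It attaches about $\log r$ new variables to each coordinate of each demand point. A problem with $d$ unknowns thus becomes a problem with $O(nd\log r)$ unknowns. Later work has made the building block more economical. Wang \cite{Wang} determined the smallest system of inequalities $w_a^2\le w_bw_c$ that describes $w^r\le u^sv^{r-s}$, and Blanco and Mart\'inez-Ant\'on \cite{BM} studied the same question for generalized power cones. These results change the constant in front of $nd\log r$, but each distance is still represented separately.

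For the Euclidean norm something better is possible. Nie, Parrilo and Sturmfels \cite{NPS} used tensor sums to describe a weighted sum of Euclidean distances by one linear matrix inequality, of exponential order, with no auxiliary variable. They also asked when variables can be eliminated from a semidefinite program. Their construction needs a unit ball that is itself a spectrahedron, and this already fails for the $\ell_4$ ball in the plane (see \cite{HN}). The general constructions of Helton and Nie \cite{HN} apply to many other convex sets, but they use one variable for each monomial up to a degree that depends on the set.

Known lower bounds for general semidefinite representations mostly concern the order of the matrices \cite{GPT,FS,LS}. Conforti, Di Summa and Faenza \cite{CDF} bound the number of variables in linear formulations of polynomial size, and the logarithmic lower bound of \cite{Wang} is for the special systems just mentioned. To our knowledge it was not known whether, for $\tau\ne2$, the number of variables has to grow with the number of demand points.

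Our goal is to answer this question for exact representations of the objective function over a box. We prove that $O(d\log r)$ auxiliary variables suffice, provided that the demand points are in general position and at least $d+3$ lambda weights are positive. This is the order of magnitude that \cite{BPE} spends on a single distance. For $1<\tau<2$ we construct $k$-centrum instances of this kind that need $\Omega(d\log r)$ variables in every semidefinite representation. Hence, in the worst case and for these norms, the factor $n$ can be removed from $nd\log r$ and the product $d\log r$ cannot be reduced. The upper bound is an existence result and not a faster algorithm. Indeed, we also show that for non-integer $\tau$ the Fermat--Weber problem can only be represented with so few variables by exponentially large matrices.

The paper has five sections. Section~\ref{s:upper} gives the representation whose number of variables does not depend on $n$. Section~\ref{s:lower} proves the lower bounds that hold for matrices of any order. Section~\ref{s:order} relates the number of variables to the order. Section~\ref{s:concl} contains conclusions and the cases that remain open.

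\section{A representation of the convex ordered median problem with few variables}\label{s:upper}

We are given $n\ge2$ distinct points $a_1,\dots,a_n\in\R^d$, $d\ge2$, weights $\omega_i>0$, and weights $\lambda_1\ge\dots\ge\lambda_n\ge0$. Throughout,
\[
\tau=\frac rs,\qquad r>s\ge1,\qquad \gcd(r,s)=1,\qquad R=\lceil\log_2r\rceil .
\]
We write $\nu_i(x)=\|x-a_i\|_\tau$ and reserve $|\cdot|$ for the Euclidean norm. Let $\mathcal C$ be the set of vectors $(\lambda_{\sigma(i)}\omega_i)_{i=1}^n$, where $\sigma$ runs over all permutations. Since $\lambda$ is nonincreasing, the ordered median function is
\begin{equation}\label{eq:f}
f(x)=\max_{c\in\mathcal C}\ \sum_{i=1}^nc_i\nu_i(x).
\end{equation}
The Fermat--Weber problem has $\lambda=(1,\dots,1)$, and the $k$-centrum problem has $k$ ones followed by zeros. We say that the demand points are \emph{in general position} if no three are collinear and $a_{ij}\ne a_{i'j}$ for all $i\ne i'$ and all $j$.

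Fix a compact box $B\subset\R^d$ with nonempty interior, and let
\[
\E=\{(x,t):x\in B,\ t\ge f(x)\}.
\]
Any box containing the demand points contains a minimizer of $f$. A \emph{pencil} is an affine map into the real symmetric matrices of some order. An \emph{$(N,m)$-representation} of a set $K$ is a pencil $A$ of order $m$ such that
\[
K=\{X:\ A(X,Y)\succeq0\text{ for some }Y\in\R^N\}.
\]
We call the coordinates of $Y$ the auxiliary variables. Several linear matrix inequalities count as one block diagonal inequality.

By \cite[Corollary 21]{Wang}, the inequality $w^r\le u^sv^{r-s}$ in nonnegative variables is equivalent to $R$ rotated second order cone constraints with $R-1$ further variables. Therefore
\begin{equation}\label{eq:power}
\{(w,u,v):u,v\ge0,\ |w|^r\le u^sv^{r-s}\}\quad\text{is representable with $R$ auxiliary variables.}
\end{equation}

The idea of our construction is the following. The function $\nu_i$ can be singular or unusually flat only on the hyperplanes $x_j=a_{ij}$. Each $x_j$ is close to at most one of the numbers $a_{ij}$, so one copy of \eqref{eq:power} per coordinate can serve all the demand points. What remains is smooth and strongly convex, and we shall control it with a few quadratic variables. For this last step we need two technical lemmas.

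A \emph{polynomial kernel} is a square matrix $H(\zeta,\zeta')$ of real polynomials with $H(\zeta,\zeta')^T=H(\zeta',\zeta)$. Then $H(\zeta,\bar\zeta)$ is Hermitian for complex $\zeta$. The kernel is \emph{positive} on a set $Z$ of real points if the block matrix $(H(\zeta_a,\zeta_b))_{a,b}$ is positive semidefinite for every finite family of points of $Z$. We put $\kappa=\zeta\cdot\zeta'$, where the dot is the bilinear product.

The first lemma is a form of the stabilization theorem of Quillen \cite{Quillen} and Catlin and D'Angelo \cite{CD}. We include the standard Gaussian argument because we need uniformity in a parameter.

\begin{lemma}\label{le:quillen}
Let $V\subset\C^l$ be the common zero set of finitely many real polynomials $g_k$, one of which is $\zeta\cdot\zeta-1$, and let $V_\R=V\cap\R^l$. Let $H$ be a polynomial kernel and $Q$ a scalar polynomial kernel, with coefficients that are polynomials in a parameter $X$ ranging over a compact set. Assume that, for all $X$,
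\begin{enumerate}
\item $H(\zeta,\zeta)\succ0$ for $\zeta\in V_\R$;
\item $Q$ has degree at most $e$ in $\zeta$, and $Q(\zeta,\bar\zeta)\ge|\zeta|^{2e}$ for all $\zeta\in\C^l$ with $|\zeta|\ge1$.
\end{enumerate}
Then for every sufficiently large integer $\alpha$ there is $\beta_0$ such that
\[
(1+\kappa)^\beta\bigl(H+(\kappa^\alpha-1)Q\,I\bigr)
\]
is positive on $V_\R$ for all integers $\beta\ge\beta_0$ and all $X$.
\end{lemma}

\begin{proof}
All constants below are uniform in $X$ by compactness. On $V$ we have $|\zeta|^2=1+2|\mathrm{Im}\,\zeta|^2$. Hence there is $\varepsilon>0$ such that $H(\zeta,\bar\zeta)\succ0$ for $\zeta\in V$ with $|\zeta|^2\le1+\varepsilon$. For large $\alpha$, the value of $H+(\kappa^\alpha-1)QI$ at $(\zeta,\bar\zeta)$ is then positive definite on $V$ and on the whole region $|\zeta|^2\ge1+\varepsilon$. Add a large multiple of $\sum_kg_k(\zeta)g_k(\zeta')I$. This does not change the kernel on $V_\R$, and makes its value at $(\zeta,\bar\zeta)$ positive definite on all of $\C^l$.

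Take $\alpha$ larger than the degrees of $H$ and of the $g_k$. Homogenize the resulting kernel to a kernel $F(z,z')$ of degree $D=\alpha+e$ in each of $z=(z_0,\zeta)$ and $z'=(z'_0,\zeta')$. Condition 2 gives $F(z,\bar z)\succeq|\zeta|^{2D}I$ when $z_0=0$. So $F(z,\bar z)\succ0$ for all $z\ne0$, and it suffices to show that $(z\cdot z')^\beta F$ is positive on $\R^{l+1}$ for large $\beta$.

Let $\xi$ be a standard complex Gaussian vector. For any kernel $F'$ of the same bidegree, Wick's formula gives
\begin{equation}\label{eq:wick}
\mathbb E\bigl[F'(\xi,\bar\xi)(z\cdot\bar\xi)^{\beta+D}(z'\cdot\xi)^{\beta+D}\bigr]
=\frac{((\beta+D)!)^2}{\beta!}\,(z\cdot z')^\beta\,T_\beta F'(z,z'),
\end{equation}
where
\[
T_\beta=\sum_{k=0}^D\frac{\beta!}{(\beta+k)!\,k!}(z\cdot z')^k(\partial_z\cdot\partial_{z'})^k .
\]
The term of index $k$ collects the pairings with $k$ pairs inside $F'$. The operators $T_\beta$ act on a fixed finite dimensional space of kernels and tend to the identity. Thus, for large $\beta$, the kernel $F'=T_\beta^{-1}F$ satisfies $F'(\xi,\bar\xi)\succeq0$ for all $\xi$. The left-hand side of \eqref{eq:wick} is then a positive kernel: for real points $z_a$ and real vectors $v_a$, its quadratic form is $\mathbb E[\bar y^TF'(\xi,\bar\xi)y]$ with $y=\sum_a(z_a\cdot\xi)^{\beta+D}v_a$.
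\end{proof}

The second lemma produces a pencil, in given variables, that enforces a family of tangent inequalities. Its starting point is the integration of the Hessian of a Lagrangian, as in \cite{HN}. We integrate over a triangle, as in Kergin interpolation \cite{Kergin}.

\begin{lemma}\label{le:tangent}
Let $M$ be a compact subset of a real affine space, partitioned into compact sets $M_0$ and $M_1$. Let $W$ be an affine map from that space to a Euclidean space, $q,b$ affine functions, $P$ a real polynomial and $G=(G_1,\dots,G_k)$ a vector of real polynomials. Assume that $b>0$ on $M_1$, and that on $M_0$
\[
b=0,\qquad q=|W|^2,\qquad P(W)\ge0,\qquad G(W)=0 .
\]
Let $\Sigma=\{w:P(w)=0,\ G(w)=0\}$, and for $\eta=(w,\mu)\in\Sigma\times\R^k$ put
\[
\ell_\eta(X)=\nabla(P+\mu\cdot G)(w)\cdot(W(X)-w).
\]
Suppose that $\eta_0=(w_0,\mu_0)\in\Sigma\times\R^k$ satisfies:
\begin{enumerate}
\item[(i)] $\nabla^2(P+\mu_0\cdot G)(w_0)$ is negative definite on the orthogonal complement of $\nabla P(w_0),\nabla G_1(w_0),\dots,\nabla G_k(w_0)$;
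\item[(ii)] $\ell_{\eta_0}(X)>0$ for all $X\in M$, except those $X\in M_0$ with $W(X)=w_0$.
\end{enumerate}
Then there are a pencil $A$, positive semidefinite on $M$, and a neighborhood of $\eta_0$ in $\Sigma\times\R^k$ such that $A(X)\succeq0$ implies $\ell_\eta(X)\ge0$ for all $\eta$ in that neighborhood.
\end{lemma}

\begin{proof}
For a polynomial $L$ write $L[w,w']=\int_0^1\nabla L(w+\theta(w'-w))\,d\theta$, so that $L(w')-L(w)=L[w,w']\cdot(w'-w)$. Given $\eta=(w,\mu)$ and $\eta'=(w',\mu')$, let $L=P+\frac12(\mu+\mu')\cdot G$ and define
\[
K(\eta,\eta';X)=L[w,w']\cdot\Bigl(W-\frac{w+w'}2\Bigr),\qquad W=W(X).
\]
This is a polynomial kernel, it is affine in $X$, and $K(\eta,\eta;X)=\ell_\eta(X)$.

Let $w,w'\in\Sigma$ and $X\in M_0$, and put $\phi=W-w$, $\phi'=W-w'$. Then $K=L[w,w']\cdot\phi$ and $P(W)=L[w,W]\cdot\phi$. Subtracting,
\[
K=P(W)+\phi^TH\phi',\qquad
H=-\int_0^1\!\!\int_0^1\theta\,\nabla^2L\bigl(w+\theta(w'-w)+\theta\theta'(W-w')\bigr)\,d\theta'd\theta .
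\]
The matrix $-2H$ is the average of $\nabla^2L$ over the triangle with vertices $w,w',W$. In particular $H$ is a polynomial kernel.

We now make $H$ positive definite at $\eta=\eta'=\eta_0$. Write $G_0=P$, and for constants $\theta_1,\theta_2\ge0$ let
\[
\tilde H=H+\theta_1\sum_{j=0}^kG_j[w,W]\,G_j[w',W]^T+\theta_2\bigl((\phi\cdot\phi')I-\phi'\phi^T\bigr).
\]
Since $G_j[w,W]\cdot\phi=G_j(W)$, and the last term contributes nothing to $\phi^T\tilde H\phi'$, we get
\begin{equation}\label{eq:K}
K=P(W)\bigl(1-\theta_1P(W)\bigr)+\phi^T\tilde H\phi' .
\end{equation}
For each $X\in M_0$ the constants can be chosen so that $\theta_1P(W)<1$ and $\tilde H(\eta_0,\eta_0;X)\succ0$. Indeed, if $W=w_0$, then $P(W)=0$, and by (i) any large $\theta_1$ will do. If $W\neq w_0$, use (ii) to choose $\theta_1$ with $\theta_1P(W)<1$ and $P(W)(1-\theta_1P(W))<\ell_{\eta_0}(X)$. By \eqref{eq:K} the quadratic form of $\tilde H(\eta_0,\eta_0;X)$ is positive at $\phi=W-w_0$. The term with $\theta_2$ is a multiple of the projection onto $\phi^\perp$, so a large $\theta_2$ gives positive definiteness.

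By continuity, $M_0$ is covered by finitely many compact subsets on each of which one pair $(\theta_1,\theta_2)$ works. Choose $\rho>0$ so that, for all real $\eta$ with $|\eta-\eta_0|\le\rho$, we have $\tilde H(\eta,\eta;X)\succ0$ on each of these subsets and $K(\eta,\eta;X)>0$ on $M_1$. Substitute $\eta=\eta_0+\rho(\zeta_1,\dots,\zeta_{l-1})$, where $l-1$ is the number of coordinates of $\eta$, and let
\[
V=\{\zeta\in\C^l:\ \zeta\cdot\zeta=1,\ P(w)=0,\ G(w)=0\}.
\]
The real points of $V$ give exactly the $\eta\in\Sigma\times\R^k$ with $|\eta-\eta_0|\le\rho$.

Choose $\theta_3$ with $\theta_3b\ge1+\bigl|q-|W|^2\bigr|$ on $M_1$, and put
\[
Q=q-(w+w')\cdot W+w\cdot w'+\theta_3b\,\kappa,\qquad
\tilde K=(1+\kappa)^\beta\bigl(K+(\kappa^\alpha-1)Q\bigr).
\]
The kernel $\tilde K$ is still affine in $X$. On $M_1$ we have $Q(\zeta,\bar\zeta)\ge|\zeta|^2$ for $|\zeta|\ge1$, so Lemma~\ref{le:quillen} applies to $K$ and $Q$ with $e=1$. On $M_0$ we have $Q=\phi\cdot\phi'$, so for $\zeta,\zeta'\in V_\R$
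\[
\tilde K=(1+\kappa)^\beta P(W)\bigl(1-\theta_1P(W)\bigr)+\phi^T(1+\kappa)^\beta\bigl(\tilde H+(\kappa^\alpha-1)I\bigr)\phi' .
\]
The first term is a positive kernel. Lemma~\ref{le:quillen} applies to the matrix in the second, with the scalar kernel $1$ and $e=0$. Hence we can fix $\alpha$, and then $\beta$, so that $\tilde K$ is positive on $V_\R$ for all $X\in M$.

Finally, choose points $\zeta^1,\dots,\zeta^m\in V_\R$ whose evaluation functionals, on the polynomials of degree at most $\deg\tilde K$, span those of all points of $V_\R$. Let $A(X)=(\tilde K(\zeta^a,\zeta^{a'};X))_{a,a'}$. This pencil is positive semidefinite on $M$. For each $\zeta\in V_\R$ there is a real vector $v$ such that, for all $X$,
\[
v^TA(X)v=\tilde K(\zeta,\zeta;X)=2^\beta\ell_\eta(X).\qedhere
\]
\end{proof}

We can now state the representation result.

\begin{theorem}\label{th:upper}
Assume that the demand points are in general position, $n\ge d+3$ and $\lambda_{d+3}>0$. Then $\E$ has a semidefinite representation with $2dR+11d+6$ auxiliary variables.
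\end{theorem}

\begin{proof}
\emph{Step 1: constants.} Let $\Delta=\min\{|a_{ij}-a_{i'j}|:i\ne i',\ 1\le j\le d\}$, and let $\bar c$ be the largest entry of a vector in $\mathcal C$. Take $x^0\in B$ and $c\in\mathcal C$. For each $j$, at most one index $i$ has $|x^0_j-a_{ij}|<\Delta/2$. Since $c$ has at least $d+3$ positive entries, there are three indices with $c_i>0$ and $|x^0_j-a_{ij}|\ge\Delta/2$ for all $j$. Let $F_3$ be the sum of the three corresponding terms $c_i\nu_i$.

Where $x-a_i$ has no zero coordinate, $\nabla^2\nu_i(x)$ is positive semidefinite with kernel $\R(x-a_i)$. The three points are not collinear, so $\nabla^2F_3\succ0$ on the cube $\|x-x^0\|_\infty\le\Delta/4$. By compactness and convexity there is $\vartheta>0$, independent of $x^0$ and $c$, such that
\begin{equation}\label{eq:growth}
\nabla^2F_3(x^0)\succeq\vartheta I,\qquad
F_3(x)-F_3(x^0)-\nabla F_3(x^0)\cdot(x-x^0)\ge\vartheta\|x-x^0\|_\tau^2\quad(x\in B).
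\end{equation}
Fix $\delta\in(0,\Delta/4)$ with $16\bar c\delta<\vartheta\Delta^2$. Let $C>0$ be a large constant. Step 4 imposes two lower bounds on $C$, which depend only on the instance, $B$ and $\delta$. Put
\[
U(u)=u(1+Cu)^{\tau-1},
\]
and let $h(\pi)\ge0$ be the solution of $U(h(\pi))=|\pi|^\tau$. The epigraph of $h$ is the section $\{u\ge0,\ |\pi|^r\le u^s(1+Cu)^{r-s}\}$ of the cone \eqref{eq:power}. So $h$ is convex. It is also continuously differentiable, with $h'(0)=0$.

\medskip
\emph{Step 2: the variables.} To $x\in B$ we attach numbers $\pi_1,\dots,\pi_d$ and a vector $\chi\in\R^d$ by the rules
\begin{align*}
\pi_j&=x_j-a_{ij}\ \text{ if }|x_j-a_{ij}|\le\delta, &\pi_j&=0\ \text{ if }|x_j-a_{ij}|\ge\delta\text{ for all }i,\\
\chi&=x-a_i\ \text{ if }\nu_i(x)\le\delta, &\chi&=0\ \text{ if }\nu_i(x)\ge\delta\text{ for all }i.
\end{align*}
When two rules apply, both values are allowed. We then set
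\begin{gather*}
v=f(x),\qquad z=\|\chi\|_\tau,\qquad u_j=h(\pi_j),\qquad y_j=(1+Cu_j)^{\tau-1},\\
S_j=\sum_{i=1}^n|x_j-a_{ij}|^\tau,\qquad S'_j=S_j-|\pi_j|^\tau,
\end{gather*}
and we attach one further coordinate for each of the quantities
\begin{equation}\label{eq:quad}
\begin{gathered}
S_j^2,\qquad S_j'^2,\qquad u_j^2+y_j^2,\qquad (x_j-\pi_j)^2\qquad(j=1,\dots,d),\\
|x|^2+v^2,\qquad vz,\qquad z^2,\qquad|x-\chi|^2 .
\end{gathered}
\end{equation}
Let $M$ be the set of all vectors $X$ obtained in this way. It is compact, and $X$ has $10d+6$ coordinates besides $x$.

From now on these coordinates are regarded as independent variables, and the formulas above hold only on $M$. Our representation consists of the constraints
\begin{equation}\label{eq:basic}
x\in B,\qquad t\ge v,\qquad u_j\ge h(\pi_j)\quad(j=1,\dots,d),\qquad z\ge\|\chi\|_\tau,
\end{equation}
and of finitely many pencils in $X$ that are positive semidefinite on $M$. By \eqref{eq:power}, the constraints on the $u_j$ need $dR$ further variables. As in \cite{BPE}, the last constraint holds if and only if there are $u'_j\ge0$ with $\sum_ju'_j\le z$ and $|\chi_j|^r\le(u'_j)^sz^{r-s}$, which needs $d+dR$ further variables. The total is $2dR+11d+6$. Every point of $\E$ will be feasible, and it remains to choose pencils which, together with \eqref{eq:basic}, imply $v\ge f(x)$.

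\medskip
\emph{Step 3: a local algebraic model.} Let $\mathcal T$ be the compact set of triples $(x^0,c,g)$ where $x^0\in B$, the vector $c$ attains the maximum in \eqref{eq:f} at $x^0$, and $g=(g_1,\dots,g_n)$ with $g_i\in\partial\nu_i(x^0)$. Fix such a triple. We prepare the data for Lemma~\ref{le:tangent}.

At most one index $i_0$ has $\nu_{i_0}(x^0)<\delta$. If it exists, put $c_0=c_{i_0}$. Otherwise put $c_0=0$ and omit everything below that refers to $i_0$. Let
\[
I=\{i\ne i_0:c_i>0\},\quad J_i=\{j:a_{ij}=x^0_j\},\quad J=\bigcup_{i=1}^nJ_i,\quad J^+=\bigcup_{i\in I}J_i,\quad F=\sum_{i\in I}c_i\nu_i .
\]
The sets $J_i$ are disjoint, $\nu_i(x^0)\ge\delta$ for $i\in I$, and $F$ contains the terms of $F_3$. For $u=(u_j)_{j\in J^+}$ define
\[
\Psi(x,u)=\sum_{i\in I}c_i\Bigl(\sum_{j\notin J_i}|x_j-a_{ij}|^\tau+\sum_{j\in J_i}U(u_j)\Bigr)^{1/\tau}.
\]
This function is analytic near $(x^0,0)$, and $\Psi(x,u)=F(x)$ when $u_j=h(x_j-x^0_j)$ for all $j\in J^+$.

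Put $e_j=\pi_j-(x_j-x^0_j)$ for $j\in J$ and $e_0=\chi-(x-a_{i_0})\in\R^d$. At a point of $M$, each of these is either zero or has $\ell_\tau$ norm at least $\delta$. Let $M_0\subset M$ be the set where they all vanish, and $M_1=M\setminus M_0$. Both sets are compact. Let $\hat S_j=S'_j$ for $j\in J$ and $\hat S_j=S_j$ otherwise, and let
\[
\hat v=v-c_0z,\qquad W=\bigl(x,\ \hat S,\ (u_j,y_j,e_j)_{j\in J^+},\ e_0,\ \hat v\bigr).
\]
Because of the coordinates \eqref{eq:quad}, there are affine functions $q,b$ of $X$ that agree on $M$ with $|W|^2$ and with $|e_0|^2+\sum_{j\in J}e_j^2$, respectively.

Next we define the polynomials. Let $I_j=\{i:1\le i\le n,\ a_{ij}\ne x^0_j\}$. On $M_0$,
\begin{equation}\label{eq:S}
\hat S_j=\sum_{i\in I_j}|x_j-a_{ij}|^\tau .
\end{equation}
Let $\xi=(\xi_i)_{i\in I_j}$ run over all choices of roots of $\xi_i^{2s}=(x_j-a_{ij})^{2r}$, counted with multiplicity, and put
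\[
G_j=\prod_\xi\Bigl(\hat S_j-\sum_{i'}\xi_{i'}\Bigr),\qquad
\Theta_j=\frac{\partial G_j}{\partial\hat S_j},\qquad
\Theta_{ij}=\sum_\xi\xi_i\prod_{\xi'\ne\xi}\Bigl(\hat S_j-\sum_{i'}\xi'_{i'}\Bigr).
\]
By symmetry in the roots, these are real polynomials in $(x_j,\hat S_j)$. Whenever \eqref{eq:S} holds we have $G_j=0$ and $\Theta_{ij}=|x_j-a_{ij}|^\tau\Theta_j$. If moreover $x_j=x^0_j$, then $\Theta_j\ne0$, because every choice of roots other than the positive one has a sum with smaller real part. The vector $G$ consists of $G_1,\dots,G_d$, of $y_j^s-(1+Cu_j)^{r-s}$ and $e_j$ for $j\in J^+$, and of the coordinates of $e_0$.

Similarly, let $P_0=\prod_\xi(\hat v-\sum_{i\in I}c_i\xi_i)$, where now $\xi$ runs over the choices of roots of $\xi_i^r=Z_i^s$, $i\in I$. This is a real polynomial in $\hat v$ and the $Z_i$, monic in $\hat v$. If all $Z_i\ge0$, then $\sum_ic_iZ_i^{1/\tau}$ is its largest real root, and the root is simple if all $Z_i>0$. We obtain $P$ by substituting
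\[
Z_i=\sum_{j\notin J_i}\Theta_{ij}/\Theta_j+\sum_{j\in J_i}u_jy_j
\]
and multiplying by an even power of $\prod_j\Theta_j$, large enough that the result is a polynomial divisible by $\prod_j\Theta_j$. Then $P\ge0$ on $M_0$. Indeed, either some $\Theta_j$ vanishes and $P=0$, or $Z_i=\nu_i(x)^\tau$ for all $i\in I$ and $\hat v=f(x)-c_0\nu_{i_0}(x)\ge F(x)$.

The points of $M$ with $x=x^0$ lie in $M_0$ and have a common image $w_0$ under $W$. Since $c$ attains the maximum, $\hat v=F(x^0)$ there, so $w_0\in\Sigma$. At $w_0$ the Jacobian of $(G,P)$ with respect to $(\hat S,y,e,\hat v)$ is triangular and nonsingular, and $\partial P/\partial\hat v>0$. Hence $\Sigma$ is, near $w_0$, a manifold parametrized by $(x,u)$, on which $e=0$ and $\hat v=\Psi(x,u)$.

Let $w\in\Sigma$ be close to $w_0$, with parameters $(x',u')$. For any vector $\gamma$, the affine function
\begin{equation}\label{eq:T}
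T_{w,\gamma}=\hat v-\Psi(x',u')-\nabla\Psi(x',u')\cdot(x-x',u-u')+\sum_{j\in J^+}\gamma_je_j+\gamma_0\cdot e_0
\end{equation}
vanishes on the tangent space of $\Sigma$ at $w$. Only $P$ involves $\hat v$. Therefore $\frac{\partial P}{\partial\hat v}(w)\,T_{w,\gamma}=\ell_{(w,\mu)}$ for a unique $\mu$, which depends continuously on $(w,\gamma)$. Let $T$ and $\eta_0=(w_0,\mu_0)$ correspond to $w=w_0$, $\gamma_j=0$ for $j\in J^+$, and $\gamma_0=c_0g_{i_0}$.

\medskip
\emph{Step 4: conditions (i) and (ii).} For $i\in I$ and $j\in J_i$ put
\[
\psi_j=\frac{\partial\Psi}{\partial u_j}(x^0,0)=\frac{c_i}{\tau}\,\nu_i(x^0)^{1-\tau}.
\]
These numbers lie between positive constants that do not depend on the triple or on $C$.

Differentiating $P+\mu_0\cdot G=0$ twice along curves in $\Sigma$ shows that (i) is equivalent to $\nabla^2\Psi(x^0,0)\succ0$. Write $\Psi(x,u)=\Phi(x,(U(u_j))_j)$, where $\Phi$ does not depend on $C$. Since $U(u)=u+(\tau-1)Cu^2+O(u^3)$,
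\[
\nabla^2\Psi(x^0,0)=\begin{pmatrix}\Phi_{xx}&\Phi_{xU}\\ \Phi_{Ux}&\Phi_{UU}+2(\tau-1)C\,\mathrm{diag}(\psi_j)\end{pmatrix}.
\]
Here $\Phi_{xx}\succeq\vartheta I$ by \eqref{eq:growth}. The blocks $\Phi_{xU}$ and $\Phi_{UU}$ are bounded uniformly over $\mathcal T$, because $\nu_i(x^0)\ge\delta$ for $i\in I$ and these blocks involve no second derivative of $|x_j-a_{ij}|^\tau$. So (i) holds for all triples once $C$ is large.

For (ii), let $X\in M$, $\rho=\|x-x^0\|_\tau$ and $D_i=\nu_i(x)-g_i\cdot(x-a_i)\ge0$. From $v\ge\sum_ic_i\nu_i(x)$ we obtain
\begin{equation}\label{eq:two}
T(X)\ge\Bigl[\sum_{i\in I}c_iD_i-\sum_{j\in J^+}\psi_ju_j\Bigr]+c_0\bigl[D_{i_0}-(z-g_{i_0}\cdot\chi)\bigr].
\end{equation}
Let $i\in I$. The vector $g_i$ has dual norm one and vanishes on $J_i$, so $g_i\cdot(x-a_i)\le(\sum_{j\notin J_i}|x_j-a_{ij}|^\tau)^{1/\tau}$. By the mean value theorem and the definition of $\pi_j$,
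\[
\tau\,\nu_i(x)^{\tau-1}D_i\ge\sum_{j\in J_i}|x_j-a_{ij}|^\tau\ge\sum_{j\in J_i}|\pi_j|^\tau=\sum_{j\in J_i}U(u_j).
\]
As $\nu_i(x)\le\nu_i(x^0)(1+\rho/\delta)$, it follows that
\[
c_iD_i-\sum_{j\in J_i}\psi_ju_j\ge\sum_{j\in J_i}\psi_ju_j\left(\Bigl(\frac{1+Cu_j}{1+\rho/\delta}\Bigr)^{\tau-1}-1\right).
\]
A term on the right can be negative only if $u_j<\rho/(C\delta)$, and then it is at least $-\psi_j(\tau-1)\rho^2/(C\delta^2)$. The three terms of $F_3$ have $J_i=\emptyset$ and contribute at least $\vartheta\rho^2$. Thus, for $C$ large, the first bracket in \eqref{eq:two} is at least $\vartheta\rho^2/2$ for all triples.

The second bracket is zero if $\chi=x-a_{i_0}$, and nonnegative if $\chi=0$. In the remaining case $x$ is within distance $\delta$ of another demand point. Then $\rho\ge\Delta/2$, the bracket is at least $-2\delta$, and $T(X)\ge\vartheta\Delta^2/8-2\bar c\delta>0$. So $T(X)>0$ whenever $x\ne x^0$, which proves (ii).

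\medskip
\emph{Step 5: conclusion.} Lemma~\ref{le:tangent} gives a pencil $A$ for the triple $(x^0,c,g)$. We claim that the triple has a neighborhood in $\mathcal T$ with the following property. If $(x',c,g')$ lies in it, and $X$ has $x=x'$ and satisfies \eqref{eq:basic} and $A(X)\succeq0$, then $v\ge f(x')$.

Put $\pi'_j=x'_j-x^0_j$, $u'_j=h(\pi'_j)$ and $\psi'_j=\partial_{u_j}\Psi(x',u')>0$ for $j\in J^+$. Let $w\in\Sigma$ have parameters $(x',u')$, and take $\gamma_j=\psi'_jh'(\pi'_j)$ and $\gamma_0=c_0g'_{i_0}$. The corresponding $\eta$ tends to $\eta_0$ as $(x',g')\to(x^0,g)$. So in a neighborhood of the triple we have $T_{w,\gamma}(X)\ge0$. Since $\Psi(x',u')+c_0g'_{i_0}\cdot(x'-a_{i_0})=f(x')$, this inequality reads
\[
v\ge f(x')+\sum_{j\in J^+}\psi'_j\bigl(u_j-h(\pi'_j)-h'(\pi'_j)(\pi_j-\pi'_j)\bigr)+c_0(z-g'_{i_0}\cdot\chi).
\]
The terms after $f(x')$ are nonnegative by \eqref{eq:basic} and the convexity of $h$. This proves the claim.

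Finitely many of these neighborhoods cover $\mathcal T$, and every $x'\in B$ occurs in some triple. The corresponding pencils and \eqref{eq:basic} therefore represent $\E$.
\end{proof}

\begin{example}
The largest Fermat--Weber instances solved in \cite{BPE} have $n=10000$ and $d=10$. For $\tau=3/2$, the variables that \cite{BPE} attaches to the distances and to their coordinates already number $n+2nd=210000$. If the points are in general position, Theorem~\ref{th:upper} gives an exact representation with $156$ auxiliary variables.
\end{example}

\begin{remark}
The proof uses compactness and real coefficients, and it gives no bound on the order of the matrices. Section~\ref{s:order} shows that the order cannot be small in general.
\end{remark}

\section{Lower bounds for matrices of any order}\label{s:lower}

This section shows that the bound of Theorem~\ref{th:upper} has the right order of magnitude for $1<\tau<2$. We magnify $\E$ at a suitable point until it looks like a product of planar sets, and we show that each factor costs $R+1$ dimensions. The first lemma justifies passing to the limit. It uses a normalization in the spirit of \cite{BDP}.

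We shall use the following standard fact. If a spectrahedron is considered in its affine hull and the common kernel of its pencil is removed, then the pencil is positive definite at interior points.

\begin{lemma}\label{le:limit}
Let $K_1,K_2,\dots\subset\R^D$ be nonempty compact convex sets with $(N,m)$-representations, converging to $K$ in the Hausdorff metric. Then $K$ is an affine image of a compact spectrahedron of dimension at most $D+N$.
\end{lemma}

\begin{proof}
First we make each representation bounded. Write $K_i=\Pi(S)$, where $\Pi$ is affine and $S=\{A\succeq0\}$ is as in the fact above. Suppose that $S$ has a recession direction $Y\ne0$, and let $A_Y\succeq0$ be the value at $Y$ of the linear part of $A$. The compression $\bar A$ of $A$ to $\ker A_Y$ is constant along $Y$, and so is $\Pi$. If $\bar A(X)\succ0$, then $A(X+\theta Y)\succ0$ for large $\theta$. Such points $X$ are dense in $\{\bar A\succeq0\}\supset S$. As $K_i$ is closed, $\Pi$ maps $\{\bar A\succeq0\}$ onto $K_i$. We pass to the quotient by $\R Y$, which lowers the dimension, and repeat.

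So $K_i=\Pi_i(S_i)$ with $S_i=\{A_i\succeq0\}$ compact. Along a subsequence, the dimension $D'\le D+N$ and the order are constant. By John's theorem we may assume that $S_i$ contains the unit ball and lies in the ball of radius $D'$. After a congruence, $A_i(0)=I$. The coefficients of $A_i$ and $\Pi_i$ are then bounded, and we may assume $A_i\to A$ and $\Pi_i\to\Pi$. Let $S=\{A\succeq0\}$. Limits of points of the $S_i$ lie in $S$. Conversely, if $X\in S$ and $0<\theta<1$, then $A(\theta X)\succ0$, so $\theta X\in S_i$ for large $i$. Hence $S$ is compact and $\Pi(S)=K$.
\end{proof}

A finite set $\Lambda\subset(0,1)$ is \emph{mediated} if each of its elements is the midpoint of two distinct elements of $\Lambda\cup\{0,1\}$. The notion goes back to Reznick \cite{Reznick}. By \cite[Theorem 11]{Wang}, a mediated set that contains the reduced fraction $s/r$ has at least $R$ elements. The next lemma finds a mediated set in an arbitrary spectrahedron. It is related to the error bounds of Sturm \cite{Sturm}, which limit the size of a H\"older exponent. Here we need to limit its denominator.

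\begin{lemma}\label{le:face}
Let $S$ be a compact spectrahedron and $u,\xi$ affine functions with $\min_Su=0$. Put $S_\varepsilon=S\cap\{u\le\varepsilon\}$, and assume that $\max_{S_\varepsilon}|\xi|$ is of exact order $\varepsilon^{s/r}$ as $\varepsilon\downarrow0$. Then $\dim S-\dim S_0\ge R+1$.
\end{lemma}

\begin{proof}
We may assume that $S=\{A\succeq0\}$ has nonempty interior, on which $A\succ0$. The hypothesis shows that $u$ is not constant. For a nonzero affine function $g$, the number $\max_{S_\varepsilon}|g|$ is a positive semialgebraic function of $\varepsilon>0$. So it is asymptotic to a positive multiple of $\varepsilon^{\mathrm{ord}\,g}$, for some exponent $\mathrm{ord}\,g$. We have $0\le\mathrm{ord}\,g\le1$, because $S_\varepsilon$ contains the image of $S$ under the homothety of ratio $\varepsilon/\max_Su$ centered at a point of $S_0$. Moreover, $\mathrm{ord}\,g>0$ exactly when $g$ vanishes on $S_0$.

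Since $\mathrm{ord}(g+g')\ge\min(\mathrm{ord}\,g,\mathrm{ord}\,g')$, the orders define a flag of subspaces. Choose a basis $g_0=1,g_1=u,g_2,\dots$ adapted to this flag, and let $o_l=\mathrm{ord}\,g_l$. Then $o_0=0$, $o_1=1$, and the order of a linear combination is the smallest $o_l$ occurring in it. Exactly $\dim S-\dim S_0$ of the $o_l$ are positive. Let $\Lambda$ be the set of orders in $(0,1)$. It contains $s/r$, so it suffices to prove that $\Lambda$ is mediated.

For a vector $v\ne0$ put $\beta(v)=\frac12\mathrm{ord}(v^TAv)$. Since $A\succeq0$ on $S$, we have $\beta(v+v')\ge\min(\beta(v),\beta(v'))$. After a congruence, the standard basis is adapted to $\beta$, with values $\beta_1,\dots,\beta_m$. Write $A_{ab}=\sum_l\alpha_{abl}g_l$. The inequality $A_{ab}^2\le A_{aa}A_{bb}$ on $S$ shows that $\alpha_{abl}=0$ if $o_l<\beta_a+\beta_b$. In the coordinates $Y_l=\varepsilon^{-o_l}g_l$, with $Y_0=1$, the set $S_\varepsilon$ becomes
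\[
Z_\varepsilon=\{Y:A^\varepsilon(Y)\succeq0,\ Y_1\le1\},\qquad
A^\varepsilon_{ab}(Y)=\sum_l\alpha_{abl}\,\varepsilon^{o_l-\beta_a-\beta_b}Y_l .
\]
The sets $Z_\varepsilon$ are uniformly bounded as $\varepsilon\downarrow0$. The pencils $A^\varepsilon$ converge to a pencil $A^0$ whose entry $(a,b)$ involves only the $Y_l$ with $o_l=\beta_a+\beta_b$. Let $Z=\{A^0\succeq0,\ Y_1\le1\}$. It contains all limits of points of the $Z_\varepsilon$.

We claim that $A^0$ is positive definite at some point of $Z$. For $0<\theta\le1$, the map $Y_l\mapsto\theta^{o_l}Y_l$ transforms $A^0$ by the congruence with $\mathrm{diag}(\theta^{\beta_a})$, and it maps $Z$ into itself. So the common kernel of the matrices $A^0(Y)$, $Y\in Z$, is invariant under these diagonal matrices. If it were nonzero, it would contain a vector $v\ne0$ supported on indices with a single value of $\beta_a$. For such a vector,
\[
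\max_{Z_\varepsilon}v^TA^\varepsilon v=\varepsilon^{-2\beta(v)}\max_{S_\varepsilon}v^TAv
\]
has a positive limit. Then $v^TA^0v>0$ somewhere on $Z$, a contradiction. As $Z$ is convex, the claim follows.

Applying the same scaling, we see that the open set $Z'=\{A^0\succ0,\ Y_1<1\}$ is nonempty. Each of its points lies in $Z_\varepsilon$ for all small $\varepsilon$, so $Z'$ is bounded.

Suppose that $o\in\Lambda$ is not the midpoint of two distinct orders. The numbers $2\beta_a$ are orders. Hence the variables $Y_l$ with $o_l=o$ can occur in $A^0$ only in the principal block indexed by $\{a:2\beta_a=o\}$, and this block is a linear function of those variables alone. Take a point of $Z'$ at which they are not all zero, and multiply them by $\theta\ge1$. This adds a positive semidefinite block to $A^0$, so the point stays in $Z'$ for all $\theta\ge1$. This contradicts boundedness.
\end{proof}

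\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] For every Fermat--Weber instance with a demand point in the interior of $B$, every semidefinite representation of $\E$ has at least $R-1$ auxiliary variables.
\item[(b)] Let $1<\tau<2$, $k\ge1$ and $n\ge k-1+\lceil d/2\rceil$. There is a $k$-centrum instance with $n$ demand points in general position for which every semidefinite representation of $\E$ has at least $\lceil d/2\rceil(R-1)$ auxiliary variables.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\E$ has an $(N,m)$-representation. Affine sections and affine changes of coordinates preserve $N$ and $m$. Intersecting with a box in $\R^D$ adds $2D$ to $m$.

(a) Let $a_1$ be interior to $B$, and write $f=\omega_1\nu_1+F$, where $F$ is differentiable at $a_1$. Take the section of $\E$ given by
\[
x=a_1+\varepsilon(\xi_1,\xi_2,0,\dots,0),\qquad t=F(a_1)+\nabla F(a_1)\cdot(x-a_1)+\varepsilon\omega_1,\qquad\|\xi\|_\infty\le2 .
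\]
As $\varepsilon\downarrow0$, these sets converge to the planar unit ball $\|\xi\|_\tau\le1$. By Lemma~\ref{le:limit}, that ball is the image of a compact spectrahedron of dimension at most $N+2$. Lemma~\ref{le:face}, applied to the functions $1-\xi_1$ and $\xi_2$, gives $N+2\ge R+1$.

(b) Let $h=\lceil d/2\rceil$, and translate so that $0$ is interior to $B$. For $i\le h$ choose $a_i$ with $a_{ii}=0$ and all other coordinates nonzero, and put $\omega_i=1/\|a_i\|_\tau$. Near $x=0$,
\[
\omega_i\nu_i(x)=1+g_i\cdot x+b_i|x_i|^\tau+O(|x|^2),\qquad b_i>0,
\]
where $-g_i$ is the gradient of $\log\|\cdot\|_\tau$ at $a_i$. This gradient map is a homeomorphism of $\R^d\setminus\{0\}$ that preserves supports. Since $h\le d-h+1$, the vectors
\[
(1,g_{i,h+1},\dots,g_{id}),\qquad i=1,\dots,h,
\]
are linearly independent for a nonempty open set of choices of $a_1,\dots,a_h$.

Make such a choice, and add $n-h$ points without zero coordinates, so that all $n$ points are in general position. Give $k-1$ of the new points weights with $\omega_i\|a_i\|_\tau>1$, and the others weights with $\omega_i\|a_i\|_\tau<1$. Near $0$, the $k$ largest weighted distances are those $k-1$, which are smooth, and the largest of the first $h$. Thus, for some vector $g$,
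\[
f(x)=f(0)+\max_{i\le h}\bigl((g+g_i)\cdot x+b_i|x_i|^\tau\bigr)+O(|x|^2).
\]

Put $t_i=t-f(0)-(g+g_i)\cdot x$. By the choice of the points, $x_1,\dots,x_h,t_1,\dots,t_h$ have independent linear parts. So they are coordinates on some affine subspace of dimension $2h$ through $(0,f(0))$. On this subspace substitute $x_i=\varepsilon\xi_i$ and $t_i=b_i\varepsilon^\tau u_i$, and restrict to the box $|\xi_i|\le2$, $|u_i|\le1$. There $|x|=O(\varepsilon)$, and $t\ge f(x)$ becomes
\[
\min_{i\le h}b_i\bigl(u_i-|\xi_i|^\tau\bigr)+O(\varepsilon^{2-\tau})\ge0 .
\]
Since $\tau<2$, these sets converge to the product $K^h$, where $K=\{(\xi,u):|\xi|^\tau\le u\le1\}$.

By Lemma~\ref{le:limit}, $K^h$ is the image of a compact spectrahedron $S$ with $\dim S\le2h+N$. By Lemma~\ref{le:face}, applied to $u_1$ and $\xi_1$, the face $S\cap\{u_1=0\}$ has codimension at least $R+1$ in $S$. This face is a compact spectrahedron that maps onto $K^{h-1}$. By induction $\dim S\ge h(R+1)$, and so $N\ge h(R-1)$.
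\end{proof}

Taking $k=d+3$ in (b), and noting that $R\ge2$ unless $\tau=2$, we can combine Theorems~\ref{th:upper} and~\ref{th:lower}.

\begin{corollary}
Let $1<\tau<2$ and $n\ge2d+2$. Among the instances in general position with $\lambda_{d+3}>0$, the worst-case minimum number of auxiliary variables in a semidefinite representation of $\E$ is $\Theta(d\log r)$, with absolute constants.

For fixed $d$ and rational $\tau>1$, $\tau\ne2$, the minimum is $\Theta(\log r)$ for every Fermat--Weber instance with $n\ge d+3$ points in general position, one of which is interior to $B$.
\end{corollary}

\begin{example}
For the exponent $\tau=100000/70001$, used as an illustration in \cite{BPE}, we have $R=17$. In dimension $10$, the worst-case minimum in the corollary lies between $80$ and $456$ for every $n\ge22$.
\end{example}

\section{The number of variables and the order of the matrices}\label{s:order}

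We now measure the price of removing variables. Algebraic degree was used to bound the order of semidefinite representations in \cite{GPT,FS}, and the degree of a sum of Euclidean distances was computed in \cite{NPS}. We follow the same route, keeping track of the number of variables.

\begin{theorem}\label{th:order}
There is an absolute constant $\gamma>0$ with the following property. If no two demand points share a coordinate and exactly $n^+$ lambda weights are positive, then every $(N,m)$-representation of $\E$ satisfies
\[
(N+1)\log(2m)\ge\gamma\,n^+(d-1)\log s .
\]
\end{theorem}

\begin{proof}
Choose an open ball in $B$ on which one vector $c$ attains the maximum in \eqref{eq:f} and no $x_j-a_{ij}$ vanishes. Let $I$ be the support of $c$, so that $\#I=n^+$. On this ball each $|x_j-a_{ij}|$ is an affine function, and
\[
f=\sum_{i\in I}c_i\,|x_1-a_{i1}|\,\varphi_i,\qquad
\varphi_i=\Bigl(1+\sum_{j=2}^d\theta_{ij}\Bigr)^{s/r},\qquad
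\theta_{ij}=\Bigl|\frac{x_j-a_{ij}}{x_1-a_{i1}}\Bigr|^{r/s}.
\]
The rational function $\theta_{ij}^s$ vanishes to order $r$ along the hyperplane $x_j=a_{ij}$, and all the other $\theta_{i'j'}^s$ have order zero there. Since $\gcd(r,s)=1$, Kummer theory shows that the $\theta_{ij}$ generate an extension of $\C(x)$ of degree $s^{n^+(d-1)}$.

Take a finite Galois extension of $\C(x)$ containing all $\theta_{ij}$ and $\varphi_i$, realized by germs at a generic point of the ball. An automorphism multiplies each $\theta_{ij}$ by an $s$-th root of unity. By the triangle inequality, it sends $\varphi_i$ to a function whose modulus at real points is at most $\varphi_i$, and strictly smaller unless all the $\theta_{ij}$ with this $i$ are fixed. So an automorphism that fixes $f$ fixes every $\theta_{ij}$. Hence $f$ has degree at least $s^{n^+(d-1)}$ over $\C(x)$.

A linear matrix inequality of order $m$ is equivalent to $m$ polynomial inequalities of degree at most $m$, given by the coefficients of the characteristic polynomial. Eliminating one block of $N$ existential quantifiers gives a description of $\E$ by polynomials of degree at most $(2m)^{O(N+1)}$, with an absolute constant in the exponent \cite[Theorem 14.16]{BPR}. The graph of $f$ lies in the boundary of $\E$. So one of these polynomials is nonzero and vanishes on an open part of the graph over our ball. Its degree is at least $s^{n^+(d-1)}$.
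\end{proof}

For $1<\tau<2$ we have $r<2s\le s^2$, and we obtain the following.

\begin{corollary}
Consider Fermat--Weber instances in general position with $1<\tau<2$. Every $(N,m)$-representation of $\E$ satisfies $(N+1)\log(2m)=\Omega(nd\log r)$. In particular, if $N=O(d\log r)$, then $m=2^{\Omega(n)}$. If $m$ is bounded by a polynomial in $nd\log r$, then
\[
N+1=\Omega\!\left(\frac{nd\log r}{\log(nd\log r)}\right).
\]
\end{corollary}

\section{Conclusions}\label{s:concl}

The number $O(nd\log r)$ of auxiliary variables in the representation of \cite{BPE} can be reduced to $O(d\log r)$ over a box, when the demand points are in general position and at least $d+3$ lambda weights are positive. This extends to all rational $\ell_\tau$ norms, $\tau>1$, the independence of $n$ that \cite{NPS} found for the Euclidean norm. For $1<\tau<2$ the new count is optimal in the worst case up to a constant factor. For the same norms and Fermat--Weber instances in general position, the count of \cite{BPE} is optimal up to a logarithmic factor among representations of polynomial order.

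Several cases remain open. Theorem~\ref{th:upper} does not cover degenerate configurations or weights with fewer than $d+3$ positive entries, such as those of the center problem. For $\tau>2$, and for the Fermat--Weber objective with any $\tau\neq2$, our bounds for unrestricted order still differ by a factor of order $d$. We also do not know whether matrices of singly exponential order suffice in Theorem~\ref{th:upper}.

\end{document}
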